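# Degree Fluctuations and the Convergence Time of Connected Flocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study neighbor averaging in flocks, where the values being averaged are velocities and the undirected network is generated by the resulting motion. Suppose that the links of weight at least $\gamma$ form a $B$-connected sequence, and that a node's degree grows only in proportion, with constant $L$, to its disagreement with its neighbors. We show that $n$ nodes with initial disagreement $S$ then reach relative accuracy $\epsilon$ in time polynomial in $n$, $B$, $1/\gamma$, $LS$, and $\ln(1/\epsilon)$. This covers connected flocks whose weights are Lipschitz functions of distance. For the classical sharp interaction radius, we construct a planar flock with exponentially small speeds that is connected at all times and needs $2^{\Omega(n)}\ln(1/\epsilon)$ steps. Both results have versions for the unit-speed Vicsek model: the first for headings in an open hemisphere, the second for nearly parallel headings in three dimensions.

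## I. Introduction

Repeated averaging with neighbors is the basic mechanism by which agents reach agreement without a leader. Much of the interest in it comes from flocking [2], [3], where the agents average their velocities and two agents are neighbors when they are close.

Olshevsky and Tsitsiklis [1] traced the convergence time of this algorithm to the node degrees. On connected undirected graphs, the time is polynomial when each node keeps its degree, and it can be exponential when nodes swap degrees. Neither statement settles the case of a flock. Its degrees change as the agents move, but its graphs are produced by the very values being averaged and cannot be chosen freely. This paper asks whether a flock that stays connected must align in polynomial time.

The answer depends on how influence falls off with distance. With Lipschitz weights the time is polynomial, even when many degrees change at every step. With a sharp interaction radius, a slowly moving flock can make its own nodes swap degrees forever, and the time can be exponential.

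### A. Model, notation, and background

There are $n\ge2$ nodes, and node $i$ holds a vector $x_i(t)\in\mathbb R^D$ at time $t$. All norms are Euclidean. The update is
$$
x_i(t+1)=\frac1{d_i(t)}\sum_{j=1}^n w_{ij}(t)x_j(t),\qquad d_i(t)=\sum_{j=1}^n w_{ij}(t). \tag{1}
$$
We always assume that
$$
w_{ij}(t)=w_{ji}(t)\ge0,\qquad w_{ii}(t)\ge1,\qquad d_i(t)\le n,
$$
and we call $d_i(t)$ the degree of node $i$. Weights in $\{0,1\}$ give the equal-neighbor algorithm of [1].

For $\gamma\in(0,1]$, the weights are *$(B,\gamma)$-connected* if, for every $k\ge0$, the pairs whose weight is at least $\gamma$ at some time in $[kB,(k+1)B)$ form a connected graph. We call these time intervals *windows*. The disagreement at time $t$ is
$$
S(t)=\max_{i,j}\|x_i(t)-x_j(t)\|.
$$
For $\epsilon\in(0,1)$, we say that *$\epsilon$-consensus* holds at time $t$ if $S(t)\le\epsilon S(0)$.

In a *flock*, node $i$ also has a position $p_i(t)\in\mathbb R^D$, and
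$$
w_{ij}(t)=\phi\big(\|p_i(t)-p_j(t)\|\big),\qquad p_i(t+1)=p_i(t)+h\,x_i(t+1). \tag{2}
$$
Here $h>0$ is a step size, and $\phi:[0,\infty)\to[0,1]$ satisfies $\phi(0)=1$. The indicator function of $[0,1]$, which we call the *sharp cutoff*, gives the linear Vicsek model considered in [4]. A continuous $\phi$ gives a discrete-time form of the Motsch–Tadmor model [6], [7].

### B. Our results

In Section II, we show that degree fluctuations are harmless when they are paid for by disagreement.

**Theorem 1.** *Consider the update (1) with $(B,\gamma)$-connected weights. Suppose that for some $L\ge0$, all $i$, and all $t\ge1$,*
$$
d_i(t)-d_i(t-1)\le\sum_{j=1}^n\min\big\{w_{ij}(t),\,L\|x_i(t)-x_j(t)\|\big\}. \tag{3}
$$
*Let $\tau=B\lceil48n^3/\gamma\rceil$. Then $\epsilon$-consensus holds at every time*
$$
t\ \ge\ \tau\Big(1+8\ln\frac2\epsilon+16\,n\,\tau^2L^2S(0)^2\Big).
$$

The hypotheses are used only up to time $t$, and the bound does not depend on $D$. Condition (3) places no restriction on decreases of a degree, or on rewirings that preserve the degrees.

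The case $L=0$, $\gamma=1$ recovers the main theorem of [1] up to a constant factor. That theorem also lets a node of degree $d_i$ become isolated. At such times we may set $w_{ii}(t)=d_i$ without changing the update.

In Section III, we apply Theorem 1 to flocks with Lipschitz $\phi$, and we extend it to unit-speed agents whose headings lie in an open hemisphere. In Section IV, we turn to the sharp cutoff.

**Theorem 2.** *Let $n\ge232$ and $m=\lfloor(n-112)/24\rfloor$. There are numbers $\rho$ and $h_0$, with*
$$
0<1-\rho\le\tfrac14(11/13)^m,\qquad h_0\ge2^{-O(n)},
$$
*for which the following holds. For every $h\in(0,h_0]$, the planar flock (1)–(2) with the sharp cutoff has a trajectory on which every graph is connected, every degree is at most $127$, and $S(t)=\rho^t$ for all $t\ge0$. In particular, $\epsilon$-consensus requires at least $2(13/11)^m\ln(1/\epsilon)$ steps.*

For bounded degrees, this is optimal up to the constant in the exponent. Indeed, for connected graphs with degrees at most $127$, every entry of a product of $n-1$ update matrices is at least $127^{-(n-1)}$.

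The example has two further consequences. The dependence on $L$ in Theorem 1 cannot be made polylogarithmic (Corollary 9). Also, a connected unit-speed Vicsek flock in $\mathbb R^3$, with nearly parallel headings, can need exponential time to halve its disagreement (Corollary 10).

The step size $h_0$ in our construction is exponentially small. Equivalently, one can take $h=1$ and exponentially small velocities. We do not know whether halving the disagreement under the sharp cutoff can take exponential time when $hS(0)$ is only polynomially small. We also leave open the sharp cutoff for planar agents of constant speed.

### C. Previous work

Convergence on connected graph sequences is classical [3], and the general bounds on its time are exponential in $n$ [8]. Polynomial bounds are known when the update matrices share a stationary distribution [1], [8]–[12]. Charron-Bost [12] also allows this distribution to vary. Her bound is informative when the relative change per step is smaller than the spectral gap, whereas (3) permits changes of order one. The Hegselmann–Krause system converges in polynomial time despite changing degrees [13], but its graph is a function of the current values alone, which is not the case for a flock.

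The closest positive result is due to Chazelle and Karntikoon [5]. They prove polynomial relaxation for any bounded number of connected components, provided that new links form only between agents whose velocities differ by a fixed amount. Their agents use averaging coefficients that are fixed in time, so there is again a common stationary distribution. Condition (3) generalizes their rule for new links. Theorem 1 requires connectivity, but it allows normalization by the current degree, as in the Vicsek model.

For the Motsch–Tadmor model, [7] gives rates under global interactions and studies consensus under connectivity, and [14] gives sufficient conditions for flocking in discrete time. We know of no earlier bound polynomial in $n$ for this model with compactly supported $\phi$ that assumes connectivity and no smallness of the initial disagreement.

On the negative side, the exponential example of Cao, Spielman, and Morse analyzed in [1], and the related one in [15], use graph sequences imposed from outside. It is also known that time-periodic weights can create a drift along a path [16]. Chazelle [4] obtains an iterated exponential lower bound on the time for a flocking network to stop changing, using separate flocks that meet after very long flights. He also gives a group of birds whose network switches forever, which is the closest precursor of the switching in Section IV. To our knowledge, Theorem 2 is the first superpolynomial lower bound for a flock that is connected at every step.

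Our proof of Theorem 1 adapts the cut argument of [1], [9]. Applying a quadratic Lyapunov function to a truncation of the solution is a standard device in parabolic regularity theory, going back to De Giorgi's work on elliptic equations.

## II. Proof of Theorem 1

When degrees fluctuate, the Lyapunov function of [1] can increase. We therefore apply it only to the nodes whose values lie in a thin cap of the smallest ball containing all the values. These nodes nearly agree, so by (3) their degrees among themselves can hardly grow. We will show that every such cap either loses the nodes near its tip or absorbs all the nodes.

Throughout this section, the weights satisfy the hypotheses of Theorem 1. We set $d_i(-1)=d_i(0)$, so that (3) also holds at $t=0$, and we write $s_+=\max\{s,0\}$.

Our first lemma bounds the dissipation over one window.

**Lemma 3.** *Let $t_1$ be a multiple of $B$. Suppose that the vectors $u(t)\in[0,1]^n$ satisfy*
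$$
d_i(t)u_i(t+1)\le\sum_jw_{ij}(t)u_j(t) \tag{4}
$$
*for $t_1\le t<t_1+B$. Let $C(t)$ be sets of nodes such that $u_i(t)=u_i(t+1)=0$ whenever $i\notin C(t)$. Define*
$$
J_i(t)=\sum_jw_{ij}(t)u_j(t)^2-d_i(t)u_i(t+1)^2 .
$$
*Then*
$$
\sum_{t=t_1}^{t_1+B-1}\sum_{i\in C(t)}J_i(t)\ \ge\ \frac{\gamma}{6n}\Big(\max_iu_i(t_1)-\min_iu_i(t_1)\Big)^2 .
$$

*Proof.* For a level $\ell\in[0,1]$, a node $i$, and a time $t$, let
$$
P=\sum_jw_{ij}(t)(u_j(t)-\ell)_+,\qquad Q=\sum_jw_{ij}(t)(\ell-u_j(t))_+,
$$
and let $J_i^\ell(t)=P-d_i(t)(u_i(t+1)-\ell)_+$. Since $s^2=2\int_0^1(s-\ell)_+\,d\ell$ for $s\in[0,1]$, we have $J_i(t)=2\int_0^1J_i^\ell(t)\,d\ell$. By (4), $d_i(t)(u_i(t+1)-\ell)\le P-Q$, and therefore
$$
J_i^\ell(t)\ge\min\{P,Q\}\ge0. \tag{5}
$$

Fix $\ell$ strictly between two consecutive values of $u(t_1)$, and let $r$ be its distance to the nearest such value. Let $E$ be the sum of $J_i^\ell(t)$ over the window and over $i\in C(t)$. We claim that $E\ge\gamma r/3$.

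Suppose not. Let $U=\{i:u_i(t_1)>\ell\}$ and
$$
s(t)=r-2\sum_{t'=t_1}^{t-1}\sum_{i\in C(t')}J_i^\ell(t').
$$
Then $s(t)>r/3>E$ throughout the window. We show by induction that
$$
u_i(t)\ge\ell+s(t)\ \text{ for } i\in U,\qquad u_i(t)\le\ell-s(t)\ \text{ for } i\notin U .
$$
This holds at $t_1$. Assume it at time $t$. A node outside $C(t)$ is then not in $U$, and its next value is $0\le\ell-r\le\ell-s(t+1)$. For $i\in C(t)$, abbreviate $s=s(t)$, $d=d_i(t)$, and $J=J_i^\ell(t)$. We have $P+Q\ge sd$ and $J<s$.

If $i\in U$, its self-weight gives $P\ge s$, so (5) forces $Q\le J$. Hence
$$
d\,(u_i(t+1)-\ell)_+=P-J\ge sd-2J\ge d\,s(t+1)>0 .
$$
If $i\notin U$, its self-weight gives $Q\ge s$, so (5) forces $P\le J$. Hence
$$
d\,(u_i(t+1)-\ell)\le P-Q\le2J-sd\le-d\,s(t+1).
$$
This completes the induction.

At some time $t$ in the window, a link of weight at least $\gamma$ joins a node $i\in U$ to a node outside $U$. Then $i\in C(t)$, $P\ge s(t)$, and $Q\ge\gamma s(t)$. By (5), $J_i^\ell(t)>\gamma r/3>E$. This contradiction proves the claim.

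The integral of $r$ over a gap of length $g$ between consecutive values is $g^2/4$. The sum in the lemma is therefore at least $\gamma/6$ times the sum of the squared gaps. There are fewer than $n$ gaps, and the Cauchy–Schwarz inequality finishes the proof. ∎

In the next lemma, $z_i(t)$ should be thought of as the depth of node $i$ below the tip of a cap. The lemma uses (3), but it does not require $x(t)$ to follow (1).

**Lemma 4.** *Let $t_0$ be a multiple of $B$. Suppose that the numbers $z_i(t)\ge0$ satisfy the following for $t_0\le t<t_0+\tau$:*

*(a) $d_i(t)z_i(t+1)\ge\sum_jw_{ij}(t)z_j(t)$ for all $i$;*

*(b) $L\|x_i(t)-x_j(t)\|\le1/\tau$ whenever $z_i(t)\le n$ and $z_j(t)\le n$.*

*Then either $\max_iz_i(t)<1$ for some $t\in[t_0,t_0+\tau]$, or $\min_iz_i(t_0+\tau)\ge1/2$.*

*Proof.* Let $u_i(t)=(1-z_i(t))_+$ and $C(t)=\{i:z_i(t)\le n\}$. By (a) and convexity, $u$ satisfies (4). If $i\notin C(t)$, then $z_i(t+1)\ge z_i(t)/n>1$, so $u_i(t)=u_i(t+1)=0$. Thus Lemma 3 applies in every window.

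For $j\in C(t)$, we use (3) at node $j$. We bound the terms with $i\notin C(t)$ by $w_{ij}(t)$, and the others by $1/\tau$. This gives
$$
\sum_{i\in C(t)}w_{ij}(t)\le d_j(t-1)+\frac n\tau .
$$
Consider the Lyapunov function $V(t)=\sum_id_i(t-1)u_i(t)^2$, which takes values in $[0,n^2]$. We have
$$
V(t+1)=\sum_{j\in C(t)}u_j(t)^2\sum_{i\in C(t)}w_{ij}(t)-\sum_{i\in C(t)}J_i(t)\ \le\ V(t)+\frac{n^2}\tau-\sum_{i\in C(t)}J_i(t).
$$
The total dissipation over the $\tau$ steps is therefore at most $2n^2$.

These steps form at least $48n^3/\gamma$ windows. If the range of $u$ exceeded $1/2$ at the start of each of them, Lemma 3 would give a total dissipation larger than $2n^2$. So the range of $u(t)$ is at most $1/2$ at some time $t$.

If all the $u_i(t)$ are positive, then $\max_iz_i(t)<1$. Otherwise $\max_iu_i(t)\le1/2$, that is, $\min_iz_i(t)\ge1/2$. By (a), this last inequality persists until time $t_0+\tau$. ∎

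*Proof of Theorem 1.* Let $R(t)$ be the radius of the smallest ball containing $x_1(t),\dots,x_n(t)$. It is nonincreasing, and $R(t)\le S(t)\le2R(t)$. Divide time into stages of length $\tau$. Consider a stage that starts at $t_0$ with radius $R>0$ and center $o$. Set
$$
\delta=\min\Big\{\frac R4,\ \frac1{8nL^2\tau^2R}\Big\},
$$
where the second entry is infinite if $L=0$.

For a unit vector $e$, define $z_i(t)=\big(R-\langle e,x_i(t)-o\rangle\big)/\delta$. The values stay in the ball, so $z_i(t)\ge0$, and condition (a) of Lemma 4 holds with equality. Moreover,
$$
\|x_i(t)-o-Re\|^2\le2R^2-2R\langle e,x_i(t)-o\rangle=2R\delta\,z_i(t). \tag{6}
$$
Two nodes of depth at most $n$ therefore have values within $\sqrt{8nR\delta}$ of each other, which gives condition (b).

If the first alternative of Lemma 4 holds for some $e$, then (6) gives $R(t_0+\tau)\le R/\sqrt2$. Otherwise, $\langle e,x_i(t_0+\tau)-o\rangle\le R-\delta/2$ for every $i$ and every unit vector $e$. In both cases,
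$$
R(t_0+\tau)\le R-\delta/2 .
$$

Each stage thus either multiplies $R$ by at most $7/8$, or reduces $R^2$ by at least $1/(16nL^2\tau^2)$. There are at most $16n\tau^2L^2S(0)^2$ stages of the second kind. By the time $t$ in the theorem, either the radius is zero or at least $8\ln(2/\epsilon)$ stages of the first kind have been completed. Hence $S(t)\le2R(t)\le\epsilon R(0)\le\epsilon S(0)$. ∎

## III. Flocking interpretation

The distance between two agents changes no faster than their relative velocity. This is why flocks satisfy (3).

**Corollary 5.** *In each of the following models, if the weights are $(B,\gamma)$-connected, then the conclusion of Theorem 1 holds with the stated value of $L$.*

1. *The flock (1)–(2), where $\phi$ has Lipschitz constant $\Lambda$. Here $L=\Lambda h$.*
2. *The same model with scalar headings $x_i$, averaged as in [3], and planar motion $p_i(t+1)=p_i(t)+h(\cos x_i(t+1),\sin x_i(t+1))$. Again $L=\Lambda h$.*
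3. *The equal-neighbor algorithm in which links may disappear arbitrarily, but a new link $(i,j)$ may appear at time $t$ only if $\|x_i(t)-x_j(t)\|\ge\epsilon_0>0$. Here $L=1/\epsilon_0$.*

*Proof.* In each case $w_{ij}(t)-w_{ij}(t-1)\le L\|x_i(t)-x_j(t)\|$. The left-hand side is also at most $w_{ij}(t)$. Summing over $j$ gives (3). ∎

In the original Vicsek model [2], the $x_i(t)$ are unit vectors in $\mathbb R^D$, $D\ge2$, and (1) is replaced by
$$
x_i(t+1)=\frac{\sum_jw_{ij}(t)x_j(t)}{\big\|\sum_jw_{ij}(t)x_j(t)\big\|}. \tag{7}
$$
With the motion (2) and a Lipschitz $\phi$, condition (3) still holds with $L=\Lambda h$, so the next proposition applies.

**Proposition 6.** *Consider the update (7) with $(B,\gamma)$-connected weights that satisfy (3). Suppose that the initial headings lie within an angle $\theta_0<\pi/2$ of some direction. Then $\epsilon$-consensus holds after*
$$
O\Big(\frac\tau{\cos\theta_0}\Big(\ln\frac2\epsilon+n\tau^2L^2S(0)^2\Big)\Big)
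$$
*steps.*

*Proof.* Let $\theta(t)$ be the angular radius of the smallest spherical cap containing the headings. The cone over a cap of radius less than $\pi/2$ is convex and contains no line. Hence (7) is well defined and $\theta(t)$ is nonincreasing. Also, $S(t)/2\le\theta(t)\le\pi S(t)/2$.

Consider a stage that starts with radius $\theta>0$ and center $o$. Let $\kappa=1/\cos\theta_0$ and
$$
\delta=\min\Big\{\frac\theta{8\kappa},\ \frac1{8\kappa nL^2\tau^2\theta}\Big\}.
$$
For a unit vector $e\perp o$, define
$$
z(x)=\frac{\sin\theta\,\langle o,x\rangle-\cos\theta\,\langle e,x\rangle}{\delta},\qquad x^*=o\cos\theta+e\sin\theta .
$$
A point of the cap has the form $x=o\cos\alpha+e'\sin\alpha$, where $0\le\alpha\le\theta$ and $e'\perp o$ is a unit vector. We compute
$$
\begin{aligned}
\delta z(x)&=\sin(\theta-\alpha)+\cos\theta\sin\alpha\,(1-\langle e,e'\rangle),\\
\tfrac12\|x-x^*\|^2&=1-\cos(\theta-\alpha)+\sin\theta\sin\alpha\,(1-\langle e,e'\rangle).
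\end{aligned}
$$
Thus $z\ge0$ on the cap. Using $1-\cos\beta=\sin\beta\tan(\beta/2)$, we also get the analogue of (6):
$$
\|x-x^*\|^2\le2\delta z(x)\tan\theta\le2\kappa\theta\delta\,z(x).
$$
This gives condition (b) of Lemma 4 for $z_i(t)=z(x_i(t))$. Condition (a) holds because $z$ is linear and (7) multiplies the weighted average by a factor of at least one.

If the first alternative of Lemma 4 holds for some $e$, all headings come within distance $\theta/2$ of $x^*$, and hence within angle $\pi\theta/4$ of it. Otherwise, choosing $e=e'$ shows that every heading at the end of the stage has $\sin(\theta-\alpha)\ge\delta/2$. In both cases the new radius is at most $\theta-\delta/2$.

Each stage therefore multiplies $\theta$ by at most $1-1/(16\kappa)$, or reduces $\theta^2$ by at least $1/(16\kappa nL^2\tau^2)$. We conclude by counting stages as in the proof of Theorem 1. ∎

## IV. A counterexample

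We now prove Theorem 2. We first prescribe a graph sequence of period two and find a slowly decaying solution of (1) on it. We then choose positions for which this solution generates the prescribed graphs.

The second step is the main difficulty. A link can switch forever only if its length stays near one, yet its endpoints have different mean velocities. We will use the second dimension to make their mean relative velocity perpendicular to the link.

**The graphs.** Write $n=K+12+24m$, so that $m\ge5$ and $100\le K\le123$. Every node has a self-loop. There are $K$ mutually adjacent *hubs*, four *corners* that are adjacent to all the hubs, and four identical *arms* pointing east, north, west, and south.

An arm consists of two paths, called *lanes*,
$$
\mathsf B_0^\pm,\ \mathsf A_1^\pm,\ \mathsf B_1^\pm,\ \dots,\ \mathsf A_m^\pm,\ \mathsf B_m^\pm,
$$
together with two *ferries* $\mathsf F_k,\mathsf F_k'$ for each $k=1,\dots,m$. Each corner lies between two arms and is adjacent to the first node of the nearer lane in each. The ferries $\mathsf F_k,\mathsf F_k'$ are adjacent to each other and to $\mathsf B_k^\pm$. All of these links are permanent.

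The ferry $\mathsf F_k$ is *active* at even times and $\mathsf F_k'$ at odd times. The other ferry is *idle*. The active ferry is also adjacent to $\mathsf A_k^\pm$. The two resulting graphs are connected, have degrees at most $K+4\le127$, and differ only by a swap of the ferries.

```
    C --- B0+ --- A1+ --- B1+ --- A2+ --- B2+ --- ...
   /               :     /         :     /
hubs             F1,F1'          F2,F2'
   \               :     \         :     \
    C'--- B0- --- A1- --- B1- --- A2- --- B2- --- ...
```
*Fig. 1. The east arm and its two corners. Dotted links go to the active ferry only.*

**The velocities.** We seek a solution of (1) in which $x_i(t)$ equals $\rho^t$ times the vector in the following table.

| hubs | northeast corner | $\mathsf A_k^\pm$ | $\mathsf B_k^\pm$ | active ferry | idle ferry |
|---|---|---|---|---|---|
| $(0,0)$ | $(c,c)$ | $(a_k,\pm\hat a_k)$ | $(b_k,\pm\hat b_k)$ | $(f_k,0)$ | $(g_k,0)$ |

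The table describes the east arm. The other arms and corners receive the vectors rotated by the corresponding multiple of $90^\circ$.

The corner velocities sum to zero, so (1) holds at the hubs. By symmetry, it holds at all other nodes exactly when, for $1\le k\le m$,
$$
\begin{aligned}
(K+3)\rho c&=c+b_0+\hat b_0,\\
3\rho b_0&=b_0+c+a_1, & 3\rho\hat b_0&=\hat b_0+c+\hat a_1,\\
4\rho a_k&=a_k+b_{k-1}+b_k+f_k, & 4\rho\hat a_k&=\hat a_k+\hat b_{k-1}+\hat b_k,\\
\nu_k\rho b_k&=b_k+a_k+a_{k+1}+f_k+g_k,\quad & \nu_k\rho\hat b_k&=\hat b_k+\hat a_k+\hat a_{k+1},\\
6\rho g_k&=f_k+g_k+2b_k+2a_k, & 4\rho f_k&=f_k+g_k+2b_k .
\end{aligned}\tag{8}
$$
Here $\nu_k=5$ for $k<m$, $\nu_m=4$, and the terms $a_{m+1},\hat a_{m+1}$ are omitted. The last row reflects the fact that the ferries exchange roles at each step.

After each equation is divided by its degree, (8) is the eigenvalue problem of an irreducible nonnegative matrix. Its row sums are at most one, and some are smaller than one. By the Perron–Frobenius theorem, there is a solution with $0<\rho<1$ and all unknowns positive. We scale it so that $S(0)=1$. Then $S(t)=\rho^t$, and $\|x_i(t)\|\le\rho^t$ because the hubs are at rest. Put
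$$
\eta=1-\rho,\qquad\Delta_k=b_k-a_k,\qquad\Gamma_k=a_k-b_{k-1},\qquad\Gamma_{m+1}=0 .
$$

The next lemma shows that each pair of ferries attenuates the velocity differences along the lanes.

**Lemma 7.** *We have $\eta\le\frac14(11/13)^m$. Moreover, for all $k$,*
$$
\Delta_k>0,\qquad f_k-g_k\ge\tfrac27\Delta_k,\qquad f_k+g_k-2a_k\ge\tfrac{10}7\Delta_k,\qquad\Gamma_k\le\tfrac{24}7\Delta_k,
$$
*and $\Delta_{k-1}\le4\Delta_k$ for $k\ge2$.*

*Proof.* The last row of (8) can be rearranged as
$$
f_k=\frac{a_k+6b_k}7+\alpha_k,\qquad f_k+g_k=\frac{4a_k+10b_k}7+\sigma_k, \tag{9}
$$
where $\alpha_k=\eta(10f_k+3g_k)/7$ and $\sigma_k=12\eta(f_k+g_k)/7$. Note that $0<\alpha_k<\sigma_k$. Substituting (9) into the equations for $b_k$ and $a_k$ gives
$$
\tfrac{11}7\Delta_k=\Gamma_{k+1}+\sigma_k+\nu_k\eta b_k,\qquad
\Gamma_k=\tfrac{13}7\Delta_k+\alpha_k+4\eta a_k. \tag{10}
$$
By backward induction from $k=m$, the numbers $\Delta_k$ and $\Gamma_k$ are positive for $1\le k\le m$. Thus $b_0<a_1<b_1<\dots<b_m$. We also get $\Gamma_k\ge\frac{13}{11}(\Gamma_{k+1}+4\eta b_k)$, and so
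$$
b_m>\Gamma_1\ge(13/11)^m\,4\eta b_m .
$$
This is the bound on $\eta$.

From (9) we obtain $(7-6\eta)(f_k-g_k)=2\Delta_k+2\eta f_k$ and $f_k+g_k-2a_k=\frac{10}7\Delta_k+\sigma_k$. These give the two inequalities for the ferries.

The first equation in (10) gives $\sigma_k+4\eta b_k\le\frac{11}7\Delta_k$, and the second then gives $\Gamma_k\le\frac{24}7\Delta_k$. Finally, (9) implies $(12\rho-5)(f_k+g_k)=4a_k+10b_k$, so $\sigma_k$ increases with $k$. Therefore
$$
\tfrac{11}7\Delta_{k-1}\le\Gamma_k+\sigma_k+5\eta b_k\le\Big(\tfrac{24}7+\tfrac54\cdot\tfrac{11}7\Big)\Delta_k\le4\cdot\tfrac{11}7\Delta_k .
$$
∎

We also need the sideways velocities of the lanes to be small.

**Lemma 8.** *For all $k$, we have $\hat a_k\le\Delta_k/30$.*

*Proof.* Since $m\ge5$, Lemma 7 gives $\rho\ge7/8$. Consider the list $\hat b_0,\hat a_1,\hat b_1,\dots,\hat a_m,\hat b_m$. By (8), for each entry after the first, its neighbors in the list sum to at least $4\rho-1\ge5/2$ times that entry. Working backward from the end, each entry is at most half of its predecessor. Hence $\hat a_k\le\hat a_{k-1}/4$. Since $\Delta_k\ge\Delta_{k-1}/4$, it suffices to treat $k=1$.

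The first three equations in (8) give
$$
\begin{aligned}
c&=(3\rho-1)\hat b_0-\hat a_1\ge\hat b_0\ge2\hat a_1,\\
b_0&\ge\big((K+3)\rho-2\big)c\ge88c,\\
\Gamma_1&=(3\rho-2)b_0-c\ge54c .
\end{aligned}
$$
Thus $\Delta_1\ge\frac7{24}\Gamma_1\ge15c\ge30\hat a_1$. ∎

*Proof of Theorem 2.* Define angles $\psi_k$ by
$$
\tan\psi_k=\frac{2\hat a_k}{f_k+g_k-2a_k}.
$$
By Lemmas 7 and 8, we can take $0<\psi_k<1/20$.

We first specify limiting positions $p_i^*$. The hubs are at the origin, and the corners are at $(\pm0.7,\pm0.7)$. With $\xi_k=1+1.4k$, the east arm is placed as follows:
$$
\mathsf F_k,\mathsf F_k':\ (\xi_k,0),\qquad
\mathsf A_k^\pm:\ (\xi_k+\sin\psi_k,\ \pm\cos\psi_k),\qquad
\mathsf B_k^\pm:\ (\xi_k+0.55,\ \pm0.7).
$$
The other arms are its rotations. Each switching link has length exactly one.

To check the other distances, first replace every $\psi_k$ by zero. The permanent links of nonzero length then satisfy these bounds:

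| link | hub–corner | corner–$\mathsf B_0$ | $\mathsf B_{k-1}$–$\mathsf A_k$ | $\mathsf A_k$–$\mathsf B_k$ | ferry–$\mathsf B_k$ |
|---|---|---|---|---|---|
| length at most | $0.99$ | $0.85$ | $0.91$ | $0.63$ | $0.90$ |

Among the pairs that are never linked, $\mathsf B_{k-1}^\pm$ and the $k$th ferries are more than $1.1$ apart. The two $\mathsf B_0$ nodes next to a corner are more than $1.2$ apart. All other such pairs are at least $1.4$ apart. Restoring $\psi_k$ moves only the nodes $\mathsf A_k^\pm$, each by less than $0.05$. So the permanent links have length at most $0.99$, and the pairs that are never linked are at distance at least $1.1$.

Let
$$
\mu_k=\tfrac12(f_k-g_k)\sin\psi_k>0,\qquad\mu=\min_k\mu_k,\qquad h_0=\mu\eta^2/1000 .
$$
For $0<h\le h_0$, define
$$
p_i(t)=p_i^*-h\sum_{s>t}x_i(s).
$$
These positions satisfy the equation of motion in (2). Each node stays within $h/\eta\le1/1000$ of its limit, so only the switching links remain to be checked.

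By symmetry, it suffices to consider $\mathsf A=\mathsf A_k^+$ on the east arm and one of the $k$th ferries, $\mathsf F$. Let $e=p^*_{\mathsf A}-p^*_{\mathsf F}=(\sin\psi_k,\cos\psi_k)$. The choice of $\psi_k$ makes $e$ perpendicular to $\big(a_k-\frac12(f_k+g_k),\ \hat a_k\big)$. Consequently,
$$
\langle e,\,x_{\mathsf A}(s)-x_{\mathsf F}(s)\rangle=
\begin{cases}-\mu_k\rho^s,&\text{if }\mathsf F\text{ is active at time }s,\\ +\mu_k\rho^s,&\text{if }\mathsf F\text{ is idle at time }s.\end{cases}
$$
Let $y(t)=\sum_{s>t}(x_{\mathsf A}(s)-x_{\mathsf F}(s))$, so that $\|y(t)\|\le\rho^{t+1}/\eta$. Summing the alternating series, we obtain
$$
\|p_{\mathsf A}(t)-p_{\mathsf F}(t)\|^2=\|e-hy(t)\|^2=1\mp\frac{2h\mu_k\rho^{t+1}}{1+\rho}+h^2\|y(t)\|^2,
$$
with the minus sign exactly when $\mathsf F$ is active at time $t$. The last term is at most $h\mu\rho^{t+1}/1000$. Hence $\mathsf F$ is within distance one of $\mathsf A$ exactly when it is active.

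The motion therefore generates the prescribed graphs at all times, and we have a trajectory of (1)–(2). The argument also shows that for all pairs $i,j$ and all $t$,
$$
\Big|\,\|p_i(t)-p_j(t)\|^2-1\,\Big|\ \ge\ \tfrac12h\mu\rho^{t+1}. \tag{11}
$$
The bound on $1-\rho$ is in Lemma 7, and the bound on the consensus time follows from $\ln(1/\rho)\le2\eta$.

It remains to bound $h_0$ from below. All unknowns in (8) are at most one, and the largest is at least $1/3$ because $S(0)=1$. In each equation, the unknown on the left is at least $1/126$ times any unknown on the right. There are fewer than $n$ unknowns, so by irreducibility all of them are at least $126^{-n}/3$. Equation (10) at $k=m$ gives $\frac{11}7\Delta_m\le8\eta$, and so $\eta\ge\hat a_m$ by Lemma 8. Since $\tan\psi_k\ge\hat a_k$, Lemmas 7 and 8 also give $\mu_k\ge\hat a_k^2$. Thus $\eta$, $\mu$, and $h_0$ are all at least $2^{-O(n)}$. ∎

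We finish with the two consequences announced in the introduction. In both, $n$ and $m$ are as in Theorem 2, and $T=\lfloor(13/11)^m\rfloor$. For $t\le T$ we have $\rho^t\ge1-\eta T\ge3/4$, and hence $\rho^{t+1}\ge1/2$.

**Corollary 9.** *There is a planar flock with Lipschitz $\phi$, $S(0)=1$, and $L=\Lambda h\le2^{O(n)}$ such that, for all $t\le T$, the links of weight one form a connected graph and $S(t)\ge3/4$. Thus the dependence on $L$ in Theorem 1 cannot be made polylogarithmic while the dependence on $n$ stays polynomial.*

*Proof.* Take the trajectory of Theorem 2 with $h=h_0$. By (11), nonadjacent nodes are at distance at least $1+h\mu/10$ for $t\le T$. Let $\phi$ equal one on $[0,1]$, fall linearly to zero at $1+h\mu/10$, and vanish afterward. The trajectory is unchanged up to time $T$, and $L=10/\mu\le2^{O(n)}$. ∎

**Corollary 10.** *For every speed $h>0$, the Vicsek model (2), (7) in $\mathbb R^3$ with the sharp cutoff has an initial condition, with headings as close to parallel as desired, such that the graph is connected and $S(t)>S(0)/2$ for all $t\le T$.*

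*Proof.* For small $\zeta>0$, let $p(t),x(t)$ be the planar trajectory of Theorem 2 with step size $h\zeta$. Start agent $i$ at $(p_i(0),0)$, with a unit heading proportional to $(\zeta x_i(0),1)$. First run (7) on the prescribed graphs. By induction on $t\le T$, the headings and positions are
$$
(\zeta x_i(t),1)+O(\zeta^2)\qquad\text{and}\qquad(p_i(t),ht)+O(\zeta^2),
$$
where the implied constants do not depend on $\zeta$.

By (11), every squared distance in the planar trajectory differs from one by at least $h\zeta\mu/4$ for $t\le T$. For small $\zeta$, this margin exceeds the $O(\zeta^2)$ errors. The prescribed graphs are then the ones generated by the motion, up to time $T$. Finally, $S(t)/S(0)\to\rho^t\ge3/4$ as $\zeta\to0$. ∎
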